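# The optimal local sample size for sequential federated confidence ellipsoids in high-dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential federated method of Wang, Zhang and Chang (2023), each of $M$ sites samples until it has supplied its quota of the information needed for a fixed-size confidence ellipsoid. We determine how far the rule with equal quotas can be improved when there are many covariates. The model is Gaussian linear regression with known error variances and Gaussian covariates whose unknown covariance has eigenvalues bounded away from zero and infinity. The dimension $p$ grows, while $M$ and the prescribed axis length stay fixed. For sites with a common covariance, we find, to first order, the least possible value of the largest local sample size. The lower bound holds at every covariance, even if the sites exchange $o(p)$ bits while sampling and pool all their data afterwards. A rule that needs no communication during sampling attains it. The quota rule exceeds the optimum by a factor of at most $2-1/M$, and this constant is sharp. For unequal covariances, a related rule is within a factor $M/(M-5/4)$ of every valid rule that the sites apply identically and independently.

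**Keywords:** Federated learning; Fixed-size confidence set; Lower bound; Smallest eigenvalue; Stopping time

## 1. Introduction

Institutions that cannot merge their records may still want a joint estimate of guaranteed precision. Each of them must then decide how many records to use without seeing what the others have. With one data source, the classical solution is to sample until the smallest eigenvalue of the information matrix reaches a threshold (Chow and Robbins, 1965; Albert, 1966; Srivastava, 1971; Chang and Martinsek, 1992). Wang, Zhang and Chang (2023) divide this threshold into quotas, one for each site. For homogeneous sites and fixed dimension, their theorem shows that nothing is lost to first order as the ellipsoid shrinks.

This changes when the dimension is comparable to the local sample sizes. The poorly measured directions differ from site to site, so the pooled data are more informative than the quotas suggest. A site would like to anticipate this gain and stop earlier. However, it cannot always tell whether a weak direction is an accident of its own sample or a feature of the population. We ask how much of the gain can safely be anticipated.

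The closest lower bound that we know is due to Shah and Cameron (2026). They find the order of the cost of local stopping when workers estimate different bounded means, a cost that arises from simultaneous error control. Dobriban and Sheng (2021) quantify the loss from averaging high-dimensional regression estimates with nonrandom sample sizes. The loss studied here persists under ideal pooling. It comes from the phase transition for spiked covariance matrices (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012). Against an identity covariance, a spike below the transition cannot be detected reliably (Onatski, Moreira and Hallin, 2013; Perry et al., 2018), and Dobriban (2017) studies tests for correlated backgrounds. We need a form of this indistinguishability for general covariances and for several interacting sites whose pooled data would reveal the spike.

In this paper we answer the question for Gaussian linear regression. The smallest eigenvalue of the information follows a convex curve as the sample grows. The quota rule extrapolates this curve along its chord through the origin. We prove that a site may extrapolate along the tangent, and that no valid procedure with $o(p)$ bits of communication can do better. We then obtain the sharp factor $2-1/M$ and treat heterogeneous sites. The proofs are in the Appendix.

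## 2. Federated sequential estimation with many covariates

Fix $M\ge2$, $d>0$ and $\alpha\in(0,1)$. All limits are taken as $p\to\infty$. The sites are independent, and site $j$ recruits independent copies of $(Y,U,V)$, where
$$Y=\theta^\top U+\eta_j^\top V+\sigma_jZ,\qquad Z\sim N(0,1).$$
The parameter $\theta\in\mathbb R^p$ is common to all sites, $\eta_j\in\mathbb R^{q_j}$ is local, and $\sigma_j$ is known. Let $\mathcal G_\kappa$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/\kappa,\kappa]$. We assume the following conditions.

**(A1)** $U=\Pi_jV+\sigma_jx$ for a matrix $\Pi_j$, where $x\sim N(0,\Gamma_j)$ and $V,x,Z$ are independent. Any $q_j$ copies of $V$ are almost surely linearly independent, and $q_j=o(p)$.

**(A2)** $\Gamma_j\in\mathcal G_\kappa$ for some $\kappa$ that does not depend on $p$. Neither $\Gamma_j$ nor $\kappa$ is known.

Let $X$ have as rows the first $n$ vectors $x_{ji}^\top$ of site $j$, and let $P_V$ be the projection onto the columns of its design matrix for $V$. The observed information about $\theta$ is
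$$J_j(n)=X^\top(I-P_V)X\preceq\sum_{i\le n}x_{ji}x_{ji}^\top. \tag{1}$$
It can be computed from the covariates. Given the $V$'s, the ranges of $I-P_V$ are nested and have dimensions $n-q_j$. In an orthonormal basis adapted to them, one sees that the process $\{J_j(q_j+k)\}_{k\ge0}$ has the law of $\{\sum_{i\le k}x_{ji}x_{ji}^\top\}_{k\ge0}$.

If site $j$ recruits $N_j$ records, put $J=\sum_jJ_j(N_j)$ and let $\hat\theta$ be the pooled weighted least squares estimate. With $a^2$ the $1-\alpha$ quantile of $\chi_p^2$, the confidence ellipsoid is
$$\{\vartheta:(\vartheta-\hat\theta)^\top J(\vartheta-\hat\theta)\le a^2\}. \tag{2}$$
Its coverage is exactly $1-\alpha$ if $J$ is nonsingular and stopping depends only on the covariates. Its longest axis is at most $2d$ exactly when
$$\lambda_{\min}(J)\ge b:=a^2/d^2\sim p/d^2. \tag{3}$$

Call a procedure **valid** if, for every $\kappa$, the probability of (3) tends to one uniformly over models with $\Gamma_1=\dots=\Gamma_M\in\mathcal G_\kappa$. Call it **valid under heterogeneity** if this also holds when the $\Gamma_j$ differ.

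With equal quotas, the precision criterion of Wang, Zhang and Chang (2023) becomes
$$N_j^Q=\min\{n:\lambda_{\min}(J_j(n))\ge b/M\}. \tag{4}$$
This **quota rule** always ensures (3). We omit their additional prediction criterion, which can only delay stopping.

**Remark 2.1.** Their combined estimate uses weights $\rho_j=N_j/\sum_iN_i$ and the covariance matrix $\tilde\Sigma=\sum_j\rho_j^2J_j(N_j)^{-1}$. The Gauss–Markov theorem gives $\tilde\Sigma\succeq J^{-1}$. Thus (3) is also necessary for their estimate to have the prescribed precision.

### 2.1 The information curve and three sample sizes

Let $\Gamma\in\mathcal G_\kappa$ have eigenvalues $t_1\le\dots\le t_p$. For $0\le\ell<t_1$ and real $k\ge0$, define
$$\phi(\ell)=\sum_{i=1}^p\frac{\ell t_i}{t_i-\ell},\qquad \Lambda(k)=\max_{0\le\ell<t_1}\{k\ell-\phi(\ell)\}.$$
We add the subscript $\Gamma$ when needed. The derivative $\phi'(\ell)=\sum_it_i^2/(t_i-\ell)^2$ increases from $p$ to infinity, and $\phi''\ge2p/\kappa$. Hence $\Lambda$ is convex and vanishes on $[0,p]$. For $k>p$, the maximizer is $\ell=\Lambda'(k)$ and solves $\phi'(\ell)=k$. It follows that $0\le\Lambda'<t_1$ and that $\Lambda'$ is Lipschitz with constant $\kappa/(2p)$.

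If $\Gamma=tI$, then $\Lambda(k)=t(\sqrt k-\sqrt p)_+^2$. Since $\Lambda$ is nondecreasing in each $t_i$, in general
$$\kappa^{-1}(\sqrt k-\sqrt p)_+^2\le\Lambda(k)\le k\Lambda'(k). \tag{5}$$

We say that an event holds *with overwhelming probability* if, for some $c>0$ and all large $p$, it fails with probability at most $\exp(-p^c)$, uniformly over $\mathcal G_\kappa$.

**Lemma 2.1.** *Let $W_k=\sum_{i\le k}x_ix_i^\top$ with independent $x_i\sim N(0,\Gamma)$ and $\Gamma\in\mathcal G_\kappa$. For fixed $C$, with overwhelming probability,*
$$\max_{k\le Cp}|\lambda_{\min}(W_k)-\Lambda(k)|\le2p^{0.9}.$$

Results of this type are known (Bai and Silverstein, 1998; Bandeira et al., 2024). We include a proof because its two steps are used again.

Put $T(k)=\Lambda(k)+(M-1)k\Lambda'(k)$, the value at $Mk$ of the tangent drawn at $k$. Define three sample sizes per site by
$$M\Lambda(k_Q)=b,\qquad T(k_*)=b,\qquad\Lambda(Mk_C)=b. \tag{6}$$
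They correspond to the chord, the tangent and the curve itself. Convexity gives $k_C\le k_*\le k_Q$, and all three are of order $p$. By Lemma 2.1, a central analyst who monitors (3) directly needs about $k_C$ records from each site.

### 2.2 A lower bound for local stopping

We allow the sites to write at most $L_p$ bits on a public board during sampling. The contents of the board determine who writes next and when the conversation ends, so timing carries no information. Each bit, and each decision to recruit another record, may depend on the board, on the site's own recruited records, and on private or shared random numbers. Every record that a site inspects counts as recruited. There is no restriction on communication after sampling.

For $\mathbf k=(k_1,\dots,k_M)$, put
$$T(\mathbf k)=\Lambda(K)+(n-K)\Lambda'(K),\qquad K=\max_jk_j,\quad n=\sum_jk_j.$$
This equals $T(k)$ when all coordinates are $k$.

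**Theorem 2.1.** *Assume (A1), (A2) and $L_p=o(p)$. Let $\Gamma_1=\dots=\Gamma_M=\Gamma$ be any sequence in $\mathcal G_\kappa$, and fix $\epsilon\in(0,1)$.*

*(i) For every valid procedure,*
$$P_\Gamma\{T(N_1,\dots,N_M)\le(1-\epsilon)b\}\to0.$$
*In particular, $P_\Gamma\{\max_jN_j\le(1-\epsilon)k_*\}\to0$.*

*(ii) If the procedure is valid and the $N_j$ are independent and identically distributed, then $P_\Gamma\{N_j\le(1-\epsilon)k_*\}\to0$ for each $j$, and*
$$E_\Gamma\sum_jN_j\ge(1-o(1))Mk_*.$$

*(iii) Suppose that a procedure, valid or not, has $P_\Gamma\{\max_jN_j\le(1-\epsilon)k_*\}\to1$. For every $\xi>0$ there are $\kappa'$ and common covariances $\Gamma'\in\mathcal G_{\kappa'}$ such that*
$$\liminf P_{\Gamma'}\Big\{\max_jN_j\le2k_*,\ \lambda_{\min}(J)\le(1-\epsilon/2)b\Big\}\ge1-\xi.$$

The bound holds at each $\Gamma$, so even a procedure tailored to one covariance cannot beat it. Part (i) also covers unequal allocations, for which the busiest site fixes the point of tangency. This dependence on the allocation is unavoidable, because one site could collect the whole sample.

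**Remark 2.2.** Wang, Zhang and Chang rescale their ellipsoid to have longest axis $2d$ and ask for limiting coverage $1-\alpha$. Part (iii) applies to that formulation. On the event in (iii), the rescaled ellipsoid covers $\theta$ only if its quadratic pivot is at most $d^2\lambda_{\min}(J)\le(1-\epsilon/2)a^2$. For each of the $O(p^M)$ possible vectors of sample sizes, the pivot, when defined, is $\chi_p^2$ and is this small with exponentially small probability. The coverage at $\Gamma'$ is therefore at most $\xi+o(1)$.

### 2.3 A sequential procedure that attains the bound

Let $h=\lceil p^{0.95}\rceil$ and
$$\lambda_{jk}=\lambda_{\min}(J_j(q_j+k)),\qquad D_{jk}=(\lambda_{jk}-\lambda_{j,k-h})/h.$$
The **tangent rule** is
$$N_j^*=q_j+\min\{k\ge p:\lambda_{jk}+(M-1)kD_{jk}\ge b+p^{0.96}\}. \tag{7}$$
It uses the same statistic as the quota rule, evaluated at two times. After stopping, each site reports its information matrix and its least squares estimate, from which $\hat\theta$ is obtained.

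**Theorem 2.2.** *Assume (A1) and (A2). The tangent rule is valid, and the resulting ellipsoid (2) has coverage exactly $1-\alpha$. If the sites have a common covariance, then*
$$N_j^*/k_*\to1,\qquad N_j^Q/k_Q\to1$$
*in probability and in mean.*

Thus one rule attains the bound of Theorem 2.1 at all common covariances simultaneously. The next theorem gives the largest possible improvement on the quota rule.

**Theorem 2.3.** *For every positive definite $\Gamma$,*
$$k_Q\le(2-1/M)\,k_*.$$
*The constant is sharp for every $M$ and $d$. If $s=1/\{(M-1)d^2\}$, $t>s$ is fixed, and $\Gamma=\operatorname{diag}(s,t,\dots,t)$, then*
$$\liminf k_Q/k_*\ge(2-1/M)(1-s/t)^2.$$

### 2.4 Heterogeneous data sites

The tangent rule treats the other sites as copies of the local one. For large $M$, little is lost by dropping that assumption. Put $\tau=b/(M-5/4)$ and
$$N_j^\circ=q_j+\min\{k\ge p:\max(kD_{jk},\lambda_{jk})\ge\tau+p^{0.96}\}. \tag{8}$$

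**Theorem 2.4.** *Assume (A1) and (A2). Rule (8) is valid under heterogeneity, and (2) has coverage exactly $1-\alpha$. For each $j$, both with overwhelming probability and in expectation,*
$$N_j^\circ\le\Big\{\frac M{M-5/4}+o(1)\Big\}k_*(\Gamma_j).$$
*Conversely, consider any valid procedure in which all sites run the same rule without communication or shared randomness. Then $P\{N_j\le(1-\epsilon)k_*(\Gamma_j)\}\to0$ for every $j$ and every $\epsilon>0$.*

The matrices $\Gamma_j$ need not commute. The factor $M/(M-5/4)$ is smaller than $2-1/M$ for $M\ge4$, and is about $1.04$ for $M=32$.

## 3. Numerical illustration

When $\Gamma=I$, the equations (6) have explicit solutions. The total sample sizes, divided by the classical approximation $b$, satisfy
$$\frac{Mk_C}b\to(1+d)^2,\qquad\frac{Mk_*}b\to y^2,\qquad\frac{Mk_Q}b\to(1+d\sqrt M)^2,$$
where $y$ is the larger root of $(y-d\sqrt M)(y-d/\sqrt M)=1$. Table 1 evaluates these limits; it does not report simulations.

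**Table 1.** Limiting total sample size divided by $b$, for $\Gamma=I$.

| $M$ | $d$ | Central monitoring | Tangent rule | Quota rule |
|---|---|---|---|---|
| 5 | 0.2 | 1.44 | 1.65 | 2.09 |
| 5 | 0.4 | 1.96 | 2.56 | 3.59 |
| 32 | 0.2 | 1.44 | 2.97 | 4.54 |
| 32 | 0.4 | 1.96 | 7.02 | 10.65 |

As $d\to0$ all three limits tend to one, in agreement with the fixed-dimensional theory. Their leading excess terms are $2d$, $d(\sqrt M+1/\sqrt M)$ and $2d\sqrt M$. For large $M$, about half of the quota rule's excess can thus be removed, and the other half cannot.

## 4. Discussion and conclusion

In high-dimensional Gaussian regression, the local value and slope of the information curve determine how much pooled precision a site can guarantee. Ignoring the slope costs a factor of at most $2-1/M$. The remaining gap to central monitoring cannot be reduced, to first order, by $o(p)$ bits of interaction.

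Our results concern random sampling and the usual ellipsoid, whose size is governed by the smallest eigenvalue of the information. They do not cover confidence sets of other shapes, logistic regression, adaptive selection from a pool, or growing $M$. The exponents in (7) and (8) were chosen for the proofs and would need tuning in practice. We do not know the exact optimal factor under heterogeneity.

## Appendix: Proofs of main results

The letters $c$ and $C$ denote positive constants that do not depend on $p$, and $p$ is always large enough. We use three standard facts, in which $g$ is a standard Gaussian vector.

* *Gaussian concentration.* An $L$-Lipschitz function of $g$ differs from its mean by more than $t$ with probability at most $2\exp(-t^2/2L^2)$.
* *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For a nonrandom matrix $H$,
$$P(|g^\top Hg-\operatorname{tr}H|>t)\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|)\}.$$
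* *Gordon's inequality* (Gordon, 1985). Let $\Xi$ and $\Upsilon$ be continuous centred Gaussian processes on a product of compact sets. Suppose that $E\Xi_{vw}\Xi_{v'w'}\ge E\Upsilon_{vw}\Upsilon_{v'w'}$, with equality when $v=v'$. For continuous nonrandom $f$, the variable $\min_v\max_w\{\Xi_{vw}-f(v)\}$ is stochastically at least $\min_v\max_w\{\Upsilon_{vw}-f(v)\}$.

### A. Properties of the smallest eigenvalue

**Lemma A1.** *Let $W=\sum_j\Gamma_j^{1/2}G_j^\top G_j\Gamma_j^{1/2}$ have at most $M$ terms, where $\Gamma_j\in\mathcal G_\kappa$ and the $G_j$ are independent $k_j\times p$ standard Gaussian matrices with $1\le k_j\le Cp$. For any nonrandom $B\succ0$, with overwhelming probability,*
$$\lambda_{\min}(W)\ge\lambda_{\min}\Big(\sum_j\frac{k_j\Gamma_j}{1+\operatorname{tr}\Gamma_jB^{-1}}-B\Big)-p^{0.9}.$$

*Proof.* Adding $\frac12p^{0.9}I$ to $B$ lowers the right side by at most $\frac12p^{0.9}$. It therefore suffices to prove the bound with error $O(p^{0.7})$ when $B\succeq\frac12p^{0.9}I$. Since $W\succeq0$, we may assume that the matrix on the right is positive definite. Then $\|B\|\le Cp$, and so $s_j:=\operatorname{tr}\Gamma_jB^{-1}\ge c$.

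For a unit vector $v$, put $v_j=\Gamma_j^{1/2}v$, $\beta_j=1/(1+s_j)$ and $r_j=\beta_j\sqrt{k_j}|v_j|$. Maximizing over unit vectors $w_j$, we have
$$v^\top Wv\ge\max_w\sum_j(2r_jw_j^\top G_jv_j-r_j^2).$$
With independent standard Gaussian $\gamma_j\in\mathbb R$, $g_j\in\mathbb R^{k_j}$ and $\tilde g_j\in\mathbb R^p$, set
$$\Xi_{vw}=\sum_j2r_j(w_j^\top G_jv_j+\gamma_j|v_j|),\qquad\Upsilon_{vw}=\sum_j2r_j(|v_j|g_j^\top w_j+\tilde g_j^\top v_j).$$
The difference of their covariances is
$$\sum_j4r_jr_j'(1-w_j^\top w_j')(|v_j||v_j'|-v_j^\top v_j'),$$
so Gordon's inequality applies. With overwhelming probability $|\gamma_j|\le p^{0.1}$ and $|g_j|\ge\sqrt{k_j}-p^{0.1}$. Up to an error $O(p^{0.6})$, it remains to bound from below
$$\sum_j\big\{(2\beta_j-\beta_j^2)k_j|v_j|^2+2\beta_j\sqrt{k_j}|v_j|\tilde g_j^\top v_j\big\}\ge\sum_j\big\{\beta_jk_j|v_j|^2-s_j^{-1}(\tilde g_j^\top v_j)^2\big\},$$
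where we have completed a square.

The vectors $y_j=s_j^{-1/2}B^{-1/2}\Gamma_j^{1/2}\tilde g_j$ are independent. Their covariances have trace one and norm $O(p^{-0.9})$. By Hanson–Wright and the Gaussian tail bound, their Gram matrix is $I+O(p^{-0.3})$ with overwhelming probability. Hence, for all unit $v$,
$$\sum_js_j^{-1}(\tilde g_j^\top v_j)^2=\sum_j(y_j^\top B^{1/2}v)^2\le v^\top Bv+O(p^{0.7}).\qquad\square$$

**Lemma A2.** *Let $\Gamma\in\mathcal G_\kappa$ be diagonal, $p\le k\le Cp$ and $0<z\le Cp$. The following implication holds with overwhelming probability. If $W_k\succeq(z+p^{0.9})I$, and*
$$R=(W_k-zI)^{-1},\qquad\omega=k-p-z\operatorname{tr}R,\qquad\ell=z/\omega,$$
*then $0<\ell<t_1$ and*
$$R_{ii}=\frac{1+O(p^{-1/4})}{\omega(t_i-\ell)}\quad\text{for all }i,\qquad k\ell-\phi(\ell)=z+O(p^{0.85}).$$

*Proof.* Write $W_k=X^\top X$, where $X$ has columns $\sqrt{t_i}g_i$. Let $X_{(i)}$ omit column $i$, and put $R_{(i)}=(X_{(i)}^\top X_{(i)}-zI)^{-1}$. The Schur complement formula gives
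$$1/R_{ii}=t_ig_i^\top H_ig_i-z,\qquad H_i=I-X_{(i)}R_{(i)}X_{(i)}^\top.$$
The hypothesis implies $X_{(i)}^\top X_{(i)}\succeq(z+p^{0.9})I$. This last event is independent of $g_i$, and on it $\|H_i\|\le Cp^{0.1}$. Conditional use of Hanson–Wright gives $g_i^\top H_ig_i=\operatorname{tr}H_i+O(p^{0.65})$ for all $i$. By interlacing,
$$\operatorname{tr}H_i=k-p+1-z\operatorname{tr}R_{(i)}=\omega+O(p^{0.1}).$$
Thus $1/R_{ii}=\omega t_i-z+O(p^{0.65})$. Since $1/R_{ii}\ge p^{0.9}$, we obtain $0<\ell<t_1$ and the formula for $R_{ii}$.

Summing this formula and using $z\operatorname{tr}R=O(p^{1.1})$ gives $z\operatorname{tr}R=\sum_i\ell/(t_i-\ell)+O(p^{0.85})$. Substitution in $z=\ell\omega$ proves the last assertion. $\square$

*Proof of Lemma 2.1.* By rotation we may take $\Gamma$ diagonal. For $k<p$ both quantities vanish. For $k\ge p$, take $z=\Lambda(k)+p^{0.9}$ in Lemma A2. Its conclusion contradicts the definition of $\Lambda(k)$, so its hypothesis fails, which is the upper bound.

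The lower bound is trivial for $k=p$. For $k>p$, let $\ell=\Lambda'(k)$, $\omega=\Lambda(k)/\ell=k-\sum_it_i/(t_i-\ell)$ and $B=\omega(\Gamma-\ell I)$. Then $1+\operatorname{tr}\Gamma B^{-1}=k/\omega$, and the matrix in Lemma A1 is $\Lambda(k)I$. A union bound over $k$ finishes the proof. $\square$

### B. Proof of Theorem 2.1

We lower the smallest population eigenvalue to about $\Lambda'(K)$ in a way that the sites cannot reliably notice. Choosing the perturbation from a null sample is a form of quiet planting; compare Bandeira, Kunisky and Wein (2020). Step 4 combines concentration with a decomposition into rectangles, in the spirit of Klartag and Regev (2011).

**Lemma B1.** *Fix $\varepsilon,\xi\in(0,1)$. Let $\Gamma\in\mathcal G_\kappa$ and $L_p=o(p)$, and let the integers $k_j$ have maximum $K\in[(1+\varepsilon)p,Cp]$. Put $\mathcal A=\{N_j\le k_j\text{ for all }j\}$. There is a matrix $\Gamma'$ with*
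$$\Lambda'(K)I\preceq\Gamma'\preceq\Gamma,\qquad\lambda_{\min}(\Gamma')\le\Lambda'(K)+2\varepsilon,$$
*such that, with all other parameters unchanged and a constant $C'$ independent of $p$,*
$$P_\Gamma(\mathcal A)\le C'P_{\Gamma'}(\mathcal A)+\xi,\qquad P_{\Gamma'}(\mathcal A^c)\le C'P_\Gamma(\mathcal A^c)+\xi. \tag{9}$$

*Proof.* Work in a basis in which $\Gamma$ is diagonal. Put $\ell_0=\Lambda'(K)$. By (5), $\ell_0\ge c$ and $\Lambda(K)\ge cp$. If $t_1\le\ell_0+2\varepsilon$, take $\Gamma'=\Gamma$.

Otherwise put $\ell_1=\ell_0+\varepsilon$ and $\psi(u)=Ku-\phi(u)$. Fix $\delta>0$ with $2\delta\le\varepsilon^2/\kappa$ and $2\delta p\le\Lambda(K)$, and let $z=\Lambda(K)-\delta p$. Since $\psi'(\ell_0)=0$ and $\psi''\le-2p/\kappa$,
$$\psi(\ell_0)=z+\delta p,\qquad\psi(\ell_1)\le z-\delta p. \tag{10}$$

*Step 1: construction of the alternatives.* For $v\in\mathbb R^p$ let $\Gamma_v=(\Gamma^{-1}+vv^\top)^{-1}$. Let $P_v$ be the law of a $K\times p$ matrix $X$ with independent $N(0,\Gamma_v)$ rows. As a function of $X$, the density $dP_v/dP_0$ is proportional to $\exp(-|Xv|^2/2)$. Put
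$$A_X=X^\top X-zI,\qquad\mathcal S=\{X:\tfrac12\delta pI\preceq A_X\preceq C_0pI\}.$$
Choose $C_0$ so large that the upper constraint holds with overwhelming probability under every $P_v$. Lemma 2.1 then gives $P_0(\mathcal S)\to1$.

On $\mathcal S$ define $\Delta(X)=(\det A_X)^{1/2}$ and $\nu_X=N(0,A_X^{-1})$. For $X,X'\in\mathcal S$,
$$|\log\Delta(X)-\log\Delta(X')|\le C\|X-X'\|_F,\qquad\|\nu_X-\nu_{X'}\|_{TV}\le Cp^{-1/2}\|X-X'\|_F. \tag{11}$$
To see this, note that $H=A_X-A_{X'}$ satisfies $\|H\|_F\le C\sqrt p\|X-X'\|_F$. The first bound follows from concavity of $\log\det$ and $\|A_X^{-1}\|_F\le Cp^{-1/2}$. The second follows from Pinsker's inequality, because the symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}(HA_{X'}^{-1}HA_X^{-1})\le C\|H\|_F^2/p^2.$$

A real Lipschitz function on $\mathcal S$ extends to all matrices with the same constant, so Gaussian concentration applies. In particular, there is a number $m$ such that
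$$\mathcal S_r=\{X\in\mathcal S:|\log\Delta(X)-m|\le r\}$$
satisfies $P_0(\mathcal S_r^c)\le2e^{-cr^2}+o(1)$. We shall fix a large $r$ in Step 3.

Let $P^*=P_0(\cdot\mid\mathcal S_r)$. Draw $X\sim P^*$ and then $v\sim\nu_X$. Let $\mu$ be the law of $v$, and $Q_v$ the conditional law of $X$ given $v$. By Bayes' formula, $Q_v(dX)$ is proportional to $1_{\mathcal S_r}(X)\Delta(X)P_v(dX)$. Therefore
$$e^{-2r}P_v(\cdot\cap\mathcal S_r)\le Q_v\le e^{2r}P_v/P_v(\mathcal S_r). \tag{12}$$

*Step 2: location of the planted eigenvalue.* We show that
$$\mathcal V=\{v:\ell_0<\lambda_{\min}(\Gamma_v)\le\ell_1\}$$
satisfies $\mu(\mathcal V)\to1$. Apply Lemma A2 at $z$ and at $z'=z+\delta p/4$. Its conclusions hold with $P^*$-probability tending to one, and give pairs $(\omega,\ell)$ and $(\omega',\ell')$. By definition $\omega'<\omega$, so $\ell<\ell'$. Also $\psi(\ell)<\psi(\ell')$. Since $\psi$ decreases on $[\ell_0,t_1)$, it follows that $\ell<\ell_0$. Moreover $\ell\ge z/K\ge c$.

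For $0<u<t_1$, we have $\Gamma_v\succ uI$ exactly when
$$F_v(u):=\sum_iv_i^2\frac{ut_i}{t_i-u}<1.$$
Let $u\in\{\ell_0,\ell_1\}$, so that $t_i-u\ge\varepsilon$. Given $X$, the variance of $F_v(u)$ is $O(1/p)$. By Lemma A2, its mean is $1+o(1)$ times
$$\sum_i\frac{ut_i}{\omega(t_i-u)(t_i-\ell)}=\frac{u\psi(\ell)/\ell-\psi(u)}{\omega(u-\ell)}=1+\frac{z-\psi(u)+o(p)}{\omega(u-\ell)}.$$
The denominator lies in $(0,K\kappa]$. By (10), the mean is at most $1-c$ at $\ell_0$ and at least $1+c$ at $\ell_1$. Chebyshev's inequality gives $\mu(\mathcal V)\to1$.

*Step 3: the alternatives give large mass to $\mathcal S_r$.* Let $v\in\mathcal V$ and $u=\ell_0-p^{-1/2}$. By interlacing, the $(i+1)$th eigenvalue of $\Gamma_v$ is at least $t_i$. Hence $\phi_{\Gamma_v}(u)\le\phi(u)+\kappa^2\sqrt p$, and
$$\Lambda_{\Gamma_v}(K)\ge\Lambda(K)-C\sqrt p.$$
Lemma 2.1 now shows that $P_v(\mathcal S)\to1$ uniformly on $\mathcal V$.

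If $X\sim P_0$ and $w=\Gamma^{1/2}v$, then
$$X_v=X\Gamma^{-1/2}(I+ww^\top)^{-1/2}\Gamma^{1/2}$$
has law $P_v$. The difference $X_v-X$ has rank at most one, so $A_{X_v}-A_X$ has rank at most two. When both matrices lie in $\mathcal S$, interlacing gives $|\log\Delta(X_v)-\log\Delta(X)|\le C$, with $C$ independent of $r$. We can therefore fix $r$ so that
$$P_0(\mathcal S_r^c)\le\frac\xi{2M},\qquad\sup_{v\in\mathcal V}P_v(\mathcal S_r^c)\le\frac\xi{2M}. \tag{13}$$

*Step 4: short conversations do not reveal the common perturbation.* Fix $0<\zeta<1/M$. We claim that there is $\gamma>0$ such that every function $\pi$ with values in $[0,1]$ and $\int\pi\,dP^*\ge e^{-\gamma p}$ satisfies
$$\mu\Big\{v:\int\pi\,dQ_v<(1-\zeta)\int\pi\,dP^*\Big\}\le\zeta. \tag{14}$$
Let $\mathcal U$ be the set in (14), and suppose that $\mu(\mathcal U)>\zeta$. The function $X\mapsto\nu_X(\mathcal U)$ has $P^*$-mean $\mu(\mathcal U)$. By (11), Gaussian concentration and $P^*\le2P_0$, it is at least $(1-\zeta/2)\mu(\mathcal U)$ outside a set of $P^*$-probability at most $e^{-2\gamma p}$. Here $\gamma>0$ does not depend on $\mathcal U$. Consequently,
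$$(1-\zeta)\mu(\mathcal U)\int\pi\,dP^*\ge\int\pi(X)\nu_X(\mathcal U)\,dP^*\ge(1-\zeta/2)\mu(\mathcal U)(1-e^{-\gamma p})\int\pi\,dP^*.$$
This is false for large $p$, which proves (14).

The event $\mathcal A$ depends on the matrices $X_j$ formed by the first $K$ vectors $x_{ji}$ at each site, and on independent variables whose law does not involve $\Gamma$. Write $P^{\otimes M}(\mathcal A)$ for its probability when the $X_j$ are independent with law $P$.

Fix the shared random numbers. There are at most $2^{L_p}$ complete transcripts $s$. Transcript $s$ and the event $\mathcal A$ both occur exactly when each site, shown the other sites' bits in $s$, writes its own bits as in $s$ and recruits at most $k_j$ records. Thus, for functions $\pi_j^s$ with values in $[0,1]$,
$$P^{\otimes M}(\mathcal A)=\sum_s\prod_j\int\pi_j^s\,dP.$$
Discard the terms that are smaller than $e^{-\gamma p}$ under $P^*$, and apply (14) to each factor of the others. After averaging over the shared random numbers, we obtain
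$$\int Q_v^{\otimes M}(\mathcal A)\,d\mu\ge(1-M\zeta)(1-\zeta)^M\big\{P^{*\otimes M}(\mathcal A)-2^{L_p}e^{-\gamma p}\big\}.$$
Since $\zeta$ is arbitrary and $\mu(\mathcal V)\to1$, some $v\in\mathcal V$ has $Q_v^{\otimes M}(\mathcal A)\ge P^{*\otimes M}(\mathcal A)-o(1)$. Take $\Gamma'=\Gamma_v$. By (12) and (13),
$$P_\Gamma(\mathcal A)\le P^{*\otimes M}(\mathcal A)+\xi/2\le(2e^{2r})^MP_{\Gamma'}(\mathcal A)+\xi/2+o(1),$$
$$P_{\Gamma'}(\mathcal A^c)\le e^{2rM}Q_v^{\otimes M}(\mathcal A^c)+\xi/2\le(2e^{2r})^MP_\Gamma(\mathcal A^c)+\xi/2+o(1).$$
This proves (9). $\square$

*Proof of Theorem 2.1.* Take a nonrandom integer vector $\mathbf k\in[0,Cp]^M$ and a small $\varepsilon>0$. If necessary, raise its largest coordinate to $\lceil(1+\varepsilon)p\rceil$. This enlarges $\mathcal A$ and increases $T(\mathbf k)$ by at most $C\varepsilon p$.

Let $\Gamma'$ be given by Lemma B1. It belongs to a fixed class $\mathcal G_{\kappa'}$, because $\Lambda'(K)\ge c$. Since $\Gamma'\preceq\Gamma$, we have $\phi_{\Gamma'}\ge\phi$ on the domain of $\phi_{\Gamma'}$. Hence
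$$\Lambda_{\Gamma'}(n)\le\sup_{0\le u<\lambda_{\min}(\Gamma')}\{Ku-\phi(u)+(n-K)u\}\le T(\mathbf k)+2\varepsilon n.$$
On $\mathcal A$, (1) gives $J\preceq\sum_j\sum_{i\le k_j}x_{ji}x_{ji}^\top$, which has the law of $W_n$. By Lemma 2.1,
$$P_{\Gamma'}\{\mathcal A,\ \lambda_{\min}(J)>T(\mathbf k)+C\varepsilon p\}\to0. \tag{15}$$
Here $T$ may be evaluated at the original $\mathbf k$, and $C$ does not depend on $\varepsilon$.

(i) Suppose that $T(\mathbf k)\le(1-\epsilon/2)b$. For small $\varepsilon$, validity and (15) force $P_{\Gamma'}(\mathcal A)\to0$. Since $\xi$ in (9) is arbitrary, $P_\Gamma(\mathcal A)\to0$.

Now if $T(N_1,\dots,N_M)\le(1-\epsilon)b$, then $\max_jN_j\le Cp$ by (5). On cubes of side $O(p)$, the function $T$ is Lipschitz with a constant independent of $p$. Round the $N_j$ up to multiples of $\lceil cp\rceil$, with $c$ small. The result is one of a bounded number of vectors $\mathbf k$ with $T(\mathbf k)\le(1-\epsilon/2)b$. A union bound proves the first assertion.

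The function $T(\mathbf k)$ is nondecreasing in each coordinate, and $T(k)/k$ is nondecreasing. Thus $\max_jN_j\le(1-\epsilon)k_*$ implies $T(N_1,\dots,N_M)\le(1-\epsilon)b$, which gives the second assertion.

(ii) By (i), $P_\Gamma\{N_1\le(1-\epsilon)k_*\}^M\to0$ for every $\epsilon$.

(iii) Take $k_j=\lfloor(1-\epsilon)k_*\rfloor$ for all $j$. The second inequality in (9) gives $\liminf P_{\Gamma'}(\mathcal A)\ge1-\xi$. Since $k_*>p$, the event $\mathcal A$ implies $\max_jN_j\le2k_*$. Now apply (15) with small $\varepsilon$. $\square$

### C. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* By Lemma 2.1 and the Lipschitz bound on $\Lambda'$, with overwhelming probability,
$$\lambda_{jk}=\Lambda(k)+O(p^{0.9}),\qquad kD_{jk}=k\Lambda'(k)+O(p^{0.95}) \tag{16}$$
for all $j$ and all $p\le k\le Cp$. The statistic in (7) is then $T(k)+O(p^{0.95})$.

Let $\bar k$ be the least integer with $T(\bar k)\ge b+\frac12p^{0.96}$. Since $T(k)\ge bk/k_*$ for $k\ge k_*$, on the event (16) we have
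$$k_*\le\bar k\le N_j^*-q_j\le k_*+Cp^{0.96}.$$
Hence $J\succeq\sum_jJ_j(q_j+\bar k)$, and the right side has the law of $W_{M\bar k}$. By Lemma 2.1 and convexity, with overwhelming probability,
$$\lambda_{\min}(J)\ge\Lambda(M\bar k)-2p^{0.9}\ge T(\bar k)-2p^{0.9}\ge b.$$
This proves validity. In the same way, monotonicity of $\Lambda(k)/k$ gives $N_j^Q-q_j=k_Q+O(p^{0.9})$.

Each of the rules (4), (7) and (8) has stopped once $\lambda_{jk}\ge2b+p^{0.96}$. By (5) and Lemma 2.1, a block of $\lceil Cp\rceil$ increments of $J_j$ reaches this level by itself with probability at least $1/2$. The blocks are independent, so $N_j/p$ has uniformly geometric tails. Convergence in mean follows.

Finally, these rules depend only on the covariates and make $J$ almost surely nonsingular. Given the covariates, $\hat\theta-\theta\sim N(0,J^{-1})$, so the coverage is exact. $\square$

*Proof of Theorem 2.3.* Let $\ell=\Lambda'(k_*)$. By (6),
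$$k_*\ell-\phi(\ell)/M=b/M=\Lambda(k_Q)\ge k_Q\ell-\phi(\ell).$$
Since $\phi(\ell)\le k_*\ell$, this gives $k_Q\le(2-1/M)k_*$.

In the example, $\phi(\ell)\ge p\ell$ gives $\Lambda(k)\le s(k-p)$ for $k\ge p$. Hence
$$k_Q\ge p+b/(Ms)\sim(2-1/M)p.$$
Put $w=t/(t-s)$ and fix $y>w^2$. The solution of $\phi'(\ell)=yp$ has $s-\ell$ of order $p^{-1/2}$, so $\phi(\ell)/p\to sw$. Therefore
$$T(yp)/p\to s(My-w)>s(M-1)=1/d^2.$$
It follows that $\limsup k_*/p\le w^2$, which proves the second assertion. $\square$

### D. Proof of Theorem 2.4

**Lemma D1.** *Suppose that real numbers $k_j>p$ satisfy $k_j\Lambda'_{\Gamma_j}(k_j)=\tau'$ for $j=1,\dots,M$. Then some $B\succ0$ satisfies*
$$\sum_j\frac{k_j\Gamma_j}{1+\operatorname{tr}\Gamma_jB^{-1}}-B\succeq(M-5/4)\tau'I.$$

*Proof.* Put $\ell_j=\Lambda'_{\Gamma_j}(k_j)$ and $A_j=\Gamma_j-\ell_jI\succ0$. The eigenvalues $f_{ji}$ of $\Gamma_jA_j^{-1}$ satisfy $\sum_if_{ji}^2=k_j$. Since $k_j>p$ and $f-1\le f^2/4$,
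$$p\ell_j\le\tau',\qquad\ell_j^2\operatorname{tr}A_j^{-1}=\ell_j\sum_i(f_{ji}-1)\le\tau'/4.$$
For nonzero $\omega\in[0,\infty)^M$ let $B_\omega=\sum_j\omega_jA_j$. Then
$$\sum_j\omega_j\ell_j\operatorname{tr}\Gamma_jB_\omega^{-1}=\sum_j\ell_j\operatorname{tr}(\omega_jA_jB_\omega^{-1})+\Big(\sum_j\omega_j\ell_j^2\Big)\operatorname{tr}B_\omega^{-1}\le\frac54\tau'. \tag{17}$$
Indeed, the traces in the first sum on the right are nonnegative and add up to $p$, so that sum is at most $\tau'$. The second term is the trace of the inverse of a convex combination of the matrices $A_j/\ell_j^2$. By convexity of $A\mapsto\operatorname{tr}A^{-1}$, it is at most $\tau'/4$.

Starting from $\omega_j^0=k_j$, define
$$\omega_j^{m+1}=k_j/(1+\operatorname{tr}\Gamma_jB_{\omega^m}^{-1}).$$
The update preserves coordinatewise order and $\omega^1\le\omega^0$, so the sequence decreases. Therefore
$$k_j-\omega_j^{m+1}=\omega_j^{m+1}\operatorname{tr}\Gamma_jB_{\omega^m}^{-1}\le\omega_j^m\operatorname{tr}\Gamma_jB_{\omega^m}^{-1}.$$
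By (17), $\sum_j\ell_j\omega_j^{m+1}\ge(M-5/4)\tau'>0$. The limit $\omega$ is thus nonzero, and by continuity it is a fixed point. For $B=B_\omega$, the matrix in the lemma equals $(\sum_j\omega_j\ell_j)I$. $\square$

*Proof of Theorem 2.4.* By (5) and (16), the statistic in (8) is $k\Lambda'_{\Gamma_j}(k)+O(p^{0.95})$. Put $\tau'=\tau+\frac12p^{0.96}$ and define $k_j$ as in Lemma D1. Then $k_j=O(p)$, and with overwhelming probability $N_j^\circ-q_j\ge\lceil k_j\rceil$ for all $j$. Lemmas A1 and D1 give
$$\lambda_{\min}(J)\ge(M-5/4)\tau'-p^{0.9}\ge b$$
with overwhelming probability, which proves validity under heterogeneity.

For each $\Gamma_j$, (5) and (6) give $k_*\Lambda'(k_*)\ge b/M$. Hence $k\Lambda'(k)\ge bk/(Mk_*)$ for $k\ge k_*$. On the event (16) it follows that
$$N_j^\circ-q_j\le\frac M{M-5/4}k_*(\Gamma_j)+Cp^{0.96}.$$
The bound in expectation and the exact coverage follow as in Appendix C.

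For the converse, the law of $N_j$ does not change if every other site is replaced by an independent copy of site $j$. Theorem 2.1(ii) applies to that homogeneous model. $\square$

## References

Albert, A. (1966). Fixed size confidence ellipsoids for linear regression parameters. *Ann. Math. Statist.* **37**, 1602–1630.

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26**, 316–345.

Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* **106**, 167–177.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**, 1643–1697.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

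Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *Proc. 11th Innovations in Theoretical Computer Science Conference*.

Chang, Y.-c. I. and Martinsek, A. T. (1992). Fixed size confidence regions for parameters of a logistic regression model. *Ann. Statist.* **20**, 1953–1969.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* **36**, 457–462.

Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* **45**, 1810–1833.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. *Ann. Statist.* **49**, 918–943.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM Symposium on Theory of Computing*.

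Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**, 2416–2451.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Shah, S. and Cameron, P. (2026). The price of local stopping in distributed mean estimation. arXiv:2612.08471.

Srivastava, M. S. (1971). On fixed-width confidence bounds for regression parameters. *Ann. Math. Statist.* **42**, 1403–1411.

Wang, Z. F., Zhang, X. Y. and Chang, Y.-c. I. (2023). Distributed sequential federated learning. arXiv:2302.00107.
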